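# Settling Time of an Overloaded Token Bucket Filter with Varying Packet Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an overloaded token bucket filter takes to reach its steady state. The filter has a FIFO buffer of length $L$ and Poisson input of intensity $\lambda$ with finitely many packet sizes, the smallest being $m$. For fixed $L$ and $\lambda\to\infty$, the stationary buffer content has a product form in which small packets have displaced nearly all others. We bound the mean time, from the worst initial content, until the buffer space in excess of $m$ units per stored packet falls below $L/\ell$. Here $\ell\le L/m$ is large and $\lambda\ge C\log\ell$. The time is of order $L\log\ell$ if all other sizes are at least $2m$. If $m+1$ is a packet size, it is of order $L\ell^2$ for $m=2$, $L\ell^2$ up to logarithmic factors for $m=3$, and $L\ell^{m-1}$ for $m\ge4$. The constants depend only on the packet size distribution.

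## I. Introduction

A token bucket filter with fixed packet sizes is described by a single integer, and its losses depend only on the sum of the bucket and buffer sizes [2]. With varying sizes, the order of the buffered packets matters. Schiøler, Leth and Majumder [1] therefore keep the whole string of sizes as the state, iterate the resulting chain, and compare it with simulation at loads up to ten times the token rate. Their estimate of the number of strings falls as the smallest size $m$ grows. They also remark that the run time needed by a simulation is hard to foresee.

We ask how long the filter itself takes to settle under such overload. For contiguous size ranges, $m$ turns out to govern this too, but in the opposite direction. If the sizes include $m$ and $m+1$, with $m\ge4$ and $\lambda\ge C\log L$, complete settling from the worst initial content takes of order $L^m$ token periods.

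Product forms for shared memories are classical when service is insensitive to the stored sizes [3], [4]. Loss estimates for size-dependent service are given in [5], and the bias of tail drop against large packets is well known [6]. These works do not give the time over which the bias builds up.

Our explanation is that spare units of buffer space behave like particles that vanish in groups of $m$. Annihilation in pairs is classical [7]. For $m$-fold annihilation on the line, renormalization [8] predicts densities $t^{-1/2}$, $(\log t/t)^{1/2}$ and $t^{-1/(m-1)}$ for $m=2$, $m=3$ and $m\ge4$. Stephenson [9] proved the last law for a threshold model in dimension at least $2m+4$. These results do not apply to the filter, which is one-dimensional and non-reversible, and whose particles all interact through the free space. We use entropy production [10] and a Nash-type iteration [11]. The idea of carrying a local estimate through a sweep of later updates comes from the proof of the detectability lemma in [12].

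We first describe the filter under overload. We then give the limiting distribution and the settling times, each followed by an example. Proofs are in the appendices.

## II. Filter Algorithm under Overload

One token arrives per time unit. Packets arrive with intensity $\lambda$ and have size $l\in Z$ with probability $u_l>0$. The set $Z$ is finite, with minimum $m$ and maximum $k>m$. The bucket size is $M\ge k$ and the buffer length is $L\ge k+m$. With $T$ stored tokens, the rules of [1] are as follows.

- A packet of size $l$ arrives.
  - If it does not fit in the buffer, it is dropped.
  - If the buffer is empty and $T\ge l$, it takes $l$ tokens and leaves.
  - Otherwise it joins the tail.
- A token arrives.
  - If the buffer has a head of size $z_1\le T+1$, the head leaves and $T$ becomes $T+1-z_1$.
  - Otherwise $T$ becomes $\min\{M,T+1\}$.

In every state reachable from an empty buffer, $T<z_1$ whenever there is a head. A departure from the buffer therefore leaves $T=0$.

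Throughout, $c$ and $C$ are positive constants depending only on $Z$ and $u$. The relation $\asymp$ means equality up to such constants.

### A. Slack

For a buffer word $x=z_1\cdots z_n$ of volume $|x|=\sum z_i$, define the *free space*, *excess* and *slack* by

$$f=L-|x|,\qquad e=\sum_i(z_i-m),\qquad s=e+f=L-mn .$$

The word is *full* if $f<m$. A packet is *large* if its size exceeds $m$. A full word holds between $(s-m+1)/k$ and $s$ large packets.

### B. Steps

Observe the system just before each token that releases a packet from a full buffer. The observed words $X_0,X_1,\dots$ form a Markov chain with kernel $P$. Write $s_t,e_t,f_t$ for their slack, excess and free space.

Each departure leaves a *hole* $h=f+z_1$. Until the next token, sizes are admitted one by one, each with law $u$ conditioned on fitting. This sequence, continued until the buffer is full, is the *filling*.

- A step is *regular* if the filling is completed before the next token. It then lasts $z_2$ periods.
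  - It is *plain* if the filling is a single packet. The slack is unchanged.
  - It is a *split* otherwise. The slack drops by at least $m$.
- All other steps are *exceptional*.

**Lemma 1.** *Let $\lambda\ge C$ and $\eta=\exp(-c\lambda)$.*

1. *Each possible filling occurs in a regular step with probability at least $c$. This probability depends on the word only through $h$. In particular, $h\ge2m$ gives a split with probability at least $c$.*
2. *A step is exceptional and lasts $r$ periods with probability at most $\eta^r$. It then removes a prefix and appends a suffix, each of volume at most $r+2k$.*

Thus the conditional mean duration of a step lies between $1$ and $C$. Moreover, in $t$ steps,

$$\mathbb E\,[\text{total increase of }s]+\mathbb E\,[\text{packets removed or appended by exceptional steps}]\le C\eta t. \tag{1}$$

## III. Probabilistic Model for the Saturated Filter

Let $\mathcal L(l)$ be the long-run loss ratio of size $l$.

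**Theorem 1.** *Fix $L$ and let $\lambda\to\infty$. The stationary law of $X_t$ converges to the law*

$$\pi(z_1\cdots z_n)\propto u_{z_1}\cdots u_{z_n}$$

*on words with $n=\lfloor L/m\rfloor$ packets and volume at most $L$. Moreover,*

$$\lambda u_l\,(1-\mathcal L(l))\to \pi(z_1=l)/\mathbb E_\pi z_1 .$$

*For $l\in Z$, this limit is positive exactly when $l\le m+(L\bmod m)$.*

### A. Example

Take $Z=\{3,4,5,6\}$ and $u=(4,3,2,1)/10$. For $L=10$ the limiting words are $333,433,343,334$, and packets of size 4 pass at rate $1/14$. For $L=11$, sizes 3, 4 and 5 pass. For $L=12$, only size 3 passes.

## IV. Bounding the Settling Time

Let $\mathcal T(L,N)$ be the mean time until an observation has $s<N$, maximized over full initial words. The choice $N=m$ means complete settling, that is, entry into the support of $\pi$.

**Theorem 2.** *There are constants $\ell_0,c,C$, depending only on $Z$ and $u$, such that the following holds. Let $N\ge m$ be an integer, $\ell=L/N\ge\ell_0$ and $\lambda\ge C\log\ell$.*

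- *(a) If every size other than $m$ is at least $2m$, then $\mathcal T\asymp L\log\ell$. This includes $m=1$.*
- *(b) If $m=2$ and $3\in Z$, then $\mathcal T\asymp L\ell^2$.*
- *(c) If $m=3$ and $4\in Z$, then $cL\ell^2\le\mathcal T\le CL\ell^2\log\ell\,\log\log\ell$.*
- *(d) If $m\ge4$ and $m+1\in Z$, then $\mathcal T\asymp L\ell^{m-1}$.*

*In all four cases, the stationary mean of $s_t$ is at most $3N$.*

The condition on $\lambda$ involves only $\ell$, so the theorem applies at a fixed high load to arbitrarily long buffers. In equilibrium such a buffer holds on average at most $C(1+L\exp(-c\lambda))$ large packets at the observation instants.

The mechanism is simple. A new packet can be added only when $m$ units of slack meet in one hole. At slack density $1/\ell$ this should happen about once in $\ell^m$ steps, and about $L/\ell$ such events are needed. This gives (d). The same reasoning would give $L\ell$ for $m=2$, which (b) shows to be wrong.

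### A. Example

Let $\lambda\ge C\log L$ and $N=m$. The two size sets of [1] behave very differently. The set $\{1,2,3,4\}$ settles in time of order $L\log L$. The set $\{3,4,5,6\}$, which has the smaller state space, needs order $L^3$ up to logarithmic factors.

Adding a single class can also change the order. The set $\{4,8\}$ settles in time of order $L\log L$, whereas $\{4,5,8\}$ needs order $L^4$.

## V. Conclusion

The saturated filter has an explicit stationary law for every size set. Under the conditions of Theorem 2, its two smallest sizes determine the exponent of the worst-case settling time. A simulation that must work from an arbitrary initial content needs a warm-up of at least that order.

Two cases remain open. For $m=3$ we have not determined the logarithmic factor, although [8] suggests $L\ell^2\log\ell$. Theorem 2 also omits sets whose second smallest size lies strictly between $m+1$ and $2m$.

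## Appendix A: Steps and Weights

**Proof of Lemma 1.** Since $h\le2k$, a filling has at most $2k$ packets. Given the filling, the admission times are separated by independent exponential variables of rate at least $\lambda u_m$. For large $\lambda$ they all fit in one period with probability at least $1/2$. This proves part 1.

A step ends at most $k$ periods after the buffer becomes full. In an exceptional step of duration $r$, the buffer is therefore not full before time $r'=\max\{1,r-k\}\ge r/(k+1)$. All arrivals of size $m$ before that time are accepted, and there can be at most $r'+2k$ of them. For large $\lambda$, this has probability at most $\exp(-\lambda u_mr'/2)$. The volume bounds follow by counting tokens. ∎

**Proof of Theorem 1.** As $\lambda\to\infty$, $P$ tends to the kernel in which every filling is completed. Under this kernel every word leads to the word consisting only of $m$'s, so the stationary law is unique.

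The words with $\lfloor L/m\rfloor$ packets are all full and have only plain steps. Put $h=L-|y|$ and $U(h)=\sum_{l\le h}u_l$. Then

$$\sum_{z\le h}\pi(zy)\,\frac{u_{z'}}{U(h)}=\pi(yz'). \tag{2}$$

So $\pi$ is that stationary law, and convergence follows because the state space is finite. A regular step releases $z_1$ and lasts $z_2$ periods, and these have the same law under $\pi$. Exceptional steps contribute $O(\eta)$. The ratio of mean reward to mean duration gives the throughput. ∎

For $0<\xi\le1/2$, define

$$w(x)=\prod_i\frac{u_{z_i}}{u_m},\qquad W(x)=w(x)\,\xi^{s(x)} .$$

Let $P^{\rm pl}$ be the part of $P$ due to plain steps.

**Lemma 2.** *The total weight of the full words is at most $2\exp(C\xi L)$. If $\eta\le\xi^{C}$, then*

$$WP^{\rm pl}\le W,\qquad W(P-P^{\rm pl})\le C\xi^mW .$$

*Proof.* We have $\xi^s\le2^{-s}(2\xi)^e$. For each $n\le L$, the sum of $w\,(2\xi)^e$ is at most $(1+C\xi)^n$. Summing over $s$ gives the first claim.

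The plain bound is the computation (2), with some terms omitted or reduced. A word has boundedly many predecessors by a split. Each has comparable $w$ and at least $m$ more slack. By an exceptional step of duration $r$, a word has at most $C^r$ predecessors, each with weight ratio at most $(C/\xi)^{r+2k}$. Multiply by $\eta^r$ and sum over $r$. ∎

**Lemma 3.** *Let $m+1\in Z$ and let $L$ be large. Suppose $\mathbb Es_t\le S$ throughout $L$ consecutive steps. Then the expected number of these steps with $h>m$ is at most $CS$.*

*Proof.* With probability at least $c$, such a step is regular and admits a large packet. That packet has volume at least $L/2$ in front of it. The next $L/(8k)$ steps remove mean volume at most $L/4$, so it outlasts them with probability at least $1/2$. Cut the $L$ steps into boundedly many stretches of at most that length, and count the large packets at the end of each. ∎

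From now on, the constants $\ell_0$ and $C$ of Theorem 2 are chosen last. Thus $L$ is large and $\eta$ is below any required fixed power of $1/\ell$. By Lemma 1, mean times may be measured in steps.

## Appendix B: Case (a) and the Lower Bounds in (c) and (d)

**Upper bound in (a).** A full word with $s\ge m$ holds at least $s/(mk)$ large packets. Within $L$ steps, each is either removed by an exceptional step or observed as the head. In the second case $h\ge2m$. By Lemma 1 and (1), for $s_0\ge N$,

$$\mathbb Es_L\le(1-c)s_0+C\eta L\le(1-c/2)s_0 .$$

The target is therefore missed for $jL$ steps with probability at most $\ell(1-c/2)^j$. Summing over $j$ gives the bound.

**Lower bound in (a).** Fix $l\in Z\setminus\{m\}$ and start with at least $L/(2k)$ packets of size $l$. When such a packet is the observed head, the filling begins with size $l$ with probability at least $u_l$. Couple this event to a fresh coin with success probability $u_l$. If the coin succeeds and the step is regular, call the new packet the heir of the old one.

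An heir waits at least $L/2$ periods, so each lineage uses at most $j+1$ coins by time $jL/2$. Choose $j\asymp\log\ell$ with $u_l^{j+1}L/(2k)\ge16N$. By Chebyshev's inequality, with probability at least $3/4$ there are $8N$ lineages whose first $j+1$ coins all succeed. By (1), with probability at least $3/4$ exceptional steps destroy at most $4N$ lineages. So $s\ge N$ up to time $jL/2$ with probability at least $1/2$.

**Lower bounds in (c) and (d).** Take $\xi=\gamma/\ell$ for a large constant $\gamma$, and start from the law $\mu_0\propto W$. Lemma 2, applied with $1/\ell$ in place of $\xi$, gives

$$W(s<2N)\le2\gamma^{2N}\exp(CN).$$

Choose $s\in[3N,4N)$ congruent to $L$ modulo $m$, and put $n=(L-s)/m$. The words with $s$ packets of size $m+1$ and $n-s$ of size $m$ have total weight

$$\binom ns(\xi u_{m+1}/u_m)^s\ge(c\gamma)^{3N}.$$

Hence $\mu_0(s<2N)\le\exp(-2N)$ for large $\gamma$.

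By Lemma 2, the law of $X_t$ is at most $(1+C\xi^m)^t\mu_0$. For $t=\lfloor\varepsilon L\ell^{m-1}\rfloor$ and small $\varepsilon$, it follows that $\mathbb P(s_t<2N)\le\exp(-N)$. By (1), the slack increases by $N$ during these steps with probability at most $1/4$. So the target is reached by step $t$ with probability at most $1/2$. ∎

## Appendix C: Halving the Slack, and Case (b)

Assume $m\ge2$ and $m+1\in Z$. For real $b\ge1$, define

| | $g(b)$ | $\kappa(b)$ |
|---|---|---|
| $m=2$ | $b^2$ | $1$ |
| $m=3$ | $b^2\log(2b)$ | $\log(2+\log b)$ |
| $m\ge4$ | $b^{m-1}$ | $1$ |

and put $\Lambda=g\kappa$. In the next lemma and its proof, $N$ is any real number between the target of Theorem 2 and $L$. Thus $\ell=L/N\ge1$ need not be large.

**Lemma 4.** *There is a constant $A$ such that, from any full word with $N\le s\le2N$, the slack falls below $N$ within $AL\Lambda(\ell)$ steps with probability at least $1/2$.*

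We prove the lemma by contradiction, below for $m=2$ and in Appendix E for $m\ge3$. If it fails, then by (1),

$$\mathbb P(s_t\ge N)\ge\tfrac12,\qquad \mathbb Es_t\le3N\qquad\text{for all } t\le AL\Lambda(\ell). \tag{3}$$

### A. Upper bounds from Lemma 4

Let $N$ be the target of Theorem 2. From slack $V\ge N$, run a phase that stops when $s<\max\{N,V/2\}$ or when the time allowed by Lemma 4 expires. Let $V'$ be the final slack, replaced by $0$ if it is below $N$. Lemma 4 and (1) give $\mathbb EV'\le0.8V$.

The function $G(V)=V/(V+N)$ is increasing and concave, with values in $[0,1]$. For $V\ge N$,

$$G(V)-\mathbb EG(V')\ge G(V)-G(0.8V)\ge \frac N{20V}.$$

The expected sum of $N/V$ over all phases is therefore at most $20$. A phase takes at most $CL\Lambda(\ell)N/V$ steps, so $\mathcal T\le CL\Lambda(\ell)$.

For the stationary claim, in any of the four cases, start in equilibrium and take $t=\lceil2\mathcal T\rceil\lceil\log_2\ell\rceil$. The target is missed for $t$ steps with probability at most $1/\ell$. Hence $\mathbb Es_t\le N+C\eta t+L/\ell\le3N$.

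### B. Particle picture for $m=2$

Let $q=u_3/(u_2+u_3)$. Place the $s$ units of slack on a circle of length $n-1+1/q$. The excess units of packet $i$ sit at the point $i-1$. The free unit, if there is one, sits at $0$. Call the point $0$ the *cut*. It holds $h-2$ units.

Call a step *quiet* if it is regular and $h\le3$. In a quiet step, all units away from the cut move by $-1$. A unit at the cut moves by $-1/q$ with probability $q$ and otherwise stays. In a frame moving by $-1$ per step, only the unit at the cut moves. Its jump is bounded and centred, has positive variance, and preserves cyclic order.

Call every other step a *disturbance*. A disturbance of duration $D$ alters only an arc of length at most $CD$ around the cut, and at most $CD$ units. A regular disturbance has three further properties:

- It moves or removes only units at the cut, and moves them by at most $C$.
- It removes either no unit or at least two, and creates none.
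- It may insert an arc but does not delete one.

A step with $h\ge4$ is a split with probability at least $c$. So (1) gives, over $t$ steps,

$$\mathbb E\sum_{\text{disturbances}}D\le C(s_0+\eta t). \tag{4}$$

### C. Proof of Lemma 4 for $m=2$

Let $Y\le s$ be the sum of $\exp(-d/\ell)$ over the gaps $d$ between cyclically successive units. Call a gap *short* if $d\le2\ell$.

By convexity, a quiet step does not decrease $Y$ in conditional mean. It increases the mean by at least $c/\ell^2$ if the moving unit is an endpoint of a short gap and $s\ge2$. A disturbance changes $Y$ by at most $CD$. By (3) and (4), the expected number of quiet steps of this kind is at most $CN\ell^2$.

Whenever $s\ge N$, at least $N/2$ gaps are short. Each of them is touched within the next $L$ steps, either by such a quiet step or by a disturbance. These touch at most $2$ and $CD$ gaps respectively. Summing over rounds of $L$ steps gives $cA\ell^2N\le CN\ell^2$, which is false for large $A$. ∎

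### D. Lower bound in (b)

Start with between $4N$ and $4N+2$ evenly spaced units. Divide the circle into cells, fixed in the moving frame, so that each cell holds one unit at distance at least $c\ell$ from its ends. An inserted arc joins the cell containing the cut. Call an original unit *spoiled* once it reaches an end of its cell or an exceptional step touches that cell.

The quiet jumps of each unit form a martingale. By Lemma 3, their variances up to step $t$ sum to at most $CN(1+t/L)$. Insertions do not bring a unit closer to the ends of its cell. Doob's inequality, (4) and (1) therefore bound the expected number of spoiled units by

$$\frac{CN(1+t/L)}{\ell^2}+\frac{CN}{\ell}+C\eta t .$$

Two unspoiled units never share a point. A regular step that removes an unspoiled unit thus also removes a spoiled or newly created one. For $t=\lfloor\varepsilon L\ell^2\rfloor$ and small $\varepsilon$, the expected number of original units removed is at most $N$. Reaching the target requires removing $3N$ of them, which has probability at most $1/3$. ∎

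## Appendix D: Two Inequalities for Distributions of Words

Let $m\ge3$ and $m+1\in Z$. A *window* is a string of $m$ consecutive packets. It is *heavy* if its excess is at least $m$, and *light* otherwise. For a law $\mu$ on words, put $F(\mu)=\sum\mu\log(\mu/w)$ and define the *energy*

$$\mathcal E(\mu)=\sum_{\alpha\text{ heavy}}\sum_{y,y'}\mu(y\alpha y')+\sum_{\substack{\alpha,\beta\text{ light}\\|\alpha|=|\beta|}}\sum_{y,y'}\left(\sqrt{\frac{\mu(y\alpha y')}{w(\alpha)}}-\sqrt{\frac{\mu(y\beta y')}{w(\beta)}}\right)^2 .$$

Cut words of fixed length and excess into blocks, and condition each block on all the others. The mean energies of these conditional laws sum to at most $\mathcal E(\mu)$. Their mean values of $F$ sum to at least $F(\mu)$, because conditioning reduces Shannon entropy.

**Lemma 5.** *Let $\mu$ be a law on words with $b\ge m$ packets and excess $j$. Then*

1. *$j\le Cg(b)\mathcal E(\mu)$ if $j\ge m$;*
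2. *$F(\mu)\le-j\log b+Cj+Cg(b)\mathcal E(\mu)$.*

*Proof.* The case $j=0$ is trivial. First let $1\le j\le J:=2mk$, so that $w\asymp1$. Put $\varphi=\sqrt{\mu/w}$. All norms are for counting measure.

*Reduction to a grid.* A *move* replaces a light window by another of the same volume. A word is *simple* if all its sizes are $m$ or $m+1$. Any light window can be made simple in one move. So every word is within $J$ moves of a simple word or of a word with a heavy window. Each word admits boundedly many nontrivial moves. Hence, for $p\ge2$,

$$\|\varphi\|_p\le C\big(\|\varphi1_{\rm simple}\|_p+\mathcal E^{1/2}\big). \tag{5}$$

If $j>b$, then $b$ is bounded and there are no simple words, so both claims follow.

Otherwise, map the grid $\{1,\dots,b-j+1\}^j$ onto the simple words. Sort the coordinates as $v_1\le\dots\le v_j$, and put the large packets at positions $v_i+i-1$. This map is at most $j!$-to-one.

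Adjacent grid points give words that differ by swapping two adjacent packets. Such a swap is either a move or takes place within a heavy window. Let $\psi$ be the pullback of $\varphi$, and let $\mathcal D$ be the sum of its squared differences over grid edges. Then $\mathcal D\le C\mathcal E$.

*Part 1 for $j\le J$.* Fix all coordinates except those numbered $2,\dots,m$. The resulting $(m-1)$-dimensional box contains one point $o$ whose first $m$ coordinates agree. The word at $o$ has a heavy window.

In a box of side at most $b$, all effective resistances are at most $R=C\log(2b)$ in dimension two, and at most $R=C$ in higher dimensions [13]. So throughout the box,

$$\psi^2\le2\psi(o)^2+2R\,\mathcal D_{\rm box}.$$

Summing gives $\|\psi\|_2^2\le Cb^{m-1}R\,\mathcal E\le Cg(b)\mathcal E$. Now apply (5) with $p=2$.

*Part 2 for $j\le J$.* Choose $p$ with $j(1-2/p)=1/2$. The Sobolev inequality on a cube, applied to the multilinear interpolation of $\psi$, gives

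$$\|\psi\|_p^2\le Cb^{-1/2}\big(\|\psi\|_2^2+b^2\mathcal D\big).$$

By (5), $\|\varphi\|_p^2\le Cb^{-1/2}(1+b^2\mathcal E)$. Jensen's inequality then gives

$$F(\mu)\le C+2j\log\|\varphi\|_p^2\le C-j\log b+Cb^2\mathcal E .$$

*The case $j>J$.* We use induction on $b$, which now exceeds $2m$. Cut the word into two halves, with lengths between $b/3$ and $2b/3$. Note that $g(2b/3)\le\frac49g(b)$.

The halves with excess at least $m$ together carry at least $3j/4$. Since $\frac43\cdot\frac49<1$, part 1 propagates with the same constant.

For part 2, conditioning gives the claimed bound with an extra term $j\log3$, and with $\frac49g(b)$ in place of $g(b)$. Part 1 absorbs the extra term if the constant in part 2 is large enough. ∎

Now let $\mu$ be any law on full words, and condition on $n$ and $e$. Since $n\asymp L$, for any $1\le b\le L$ we can use blocks of length comparable to $b$ and at least $m$. Part 2 gives

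$$F(\mu)\le-(\mathbb Ee)\log b+C\,\mathbb Ee+Cg(b)\mathcal E(\mu). \tag{6}$$

If $e\ge N'\ge m$, use instead $\max\{1,\lfloor N'/(2mk)\rfloor\}$ nearly equal blocks. Their lengths lie between $m$ and $CL/N'$. Those with excess at least $m$ together carry at least $N'/2$. Part 1 gives

$$N'\,\mu(e\ge N')\le Cg(L/N')\,\mathcal E(\mu). \tag{7}$$

## Appendix E: Proof of Lemma 4 for $m\ge3$

Define $\xi$ by $\xi^m=\theta/(\ell g(\ell))$, where the small constant $\theta$ is chosen below. Then

$$0\le\log\frac1{\xi\ell}\le C_\theta\,\kappa(\ell).$$

Only constants marked with $\theta$ depend on it. Let $\mu_t$ be the law of $X_t$, and put

$$\rho_t=\sqrt{\mu_t/W},\qquad \Phi_t=\sum\mu_t\log(\mu_t/W),$$

$$\delta_t=\xi^m+\sum_{x,x'}W(x)P(x,x')\big(\rho_t(x)-\rho_{t+1}(x')\big)^2 .$$

Apply the inequality $a\log(a/b)\ge(\sqrt a-\sqrt b)^2+a-b$ with $a=\rho_t(x)^2$ and $b=\rho_{t+1}(x')^2$, and sum against $W(x)P(x,x')$. By Lemma 2, there is a constant $C_0$ such that

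$$\Psi_t:=\Phi_t-C_0\xi^mt\quad\text{satisfies}\quad\Psi_t-\Psi_{t+1}\ge\delta_t . \tag{8}$$

We also have $\rho_t(x)^2\le2(\rho_t(x)-\rho_{t+1}(x'))^2+2\rho_{t+1}(x')^2$. With Lemma 2, this shows that step $t$ is not plain with probability at most $C\delta_t$.

### A. Entropy production controls the energy

**Lemma 6.** *For $t\ge2L$, we have $\mathcal E(\mu_t)\le C(\Psi_{t-2L}-\Psi_t)$.*

*Proof.* We first treat the last window. Along a path $x_0\to\dots\to x_j$ of $j\le m$ plain steps, the weights are comparable and each transition has probability at least $c$. Each transition lies on boundedly many such paths. Therefore

$$\sum_{\rm paths}W(x_j)\big(\rho_t(x_j)-\rho_{t-j}(x_0)\big)^2\le C\sum_{i=1}^m\delta_{t-i}. \tag{9}$$

Take a full word $y\alpha$ with last window $\alpha$. As long as the free space plus the excess of the last packet is below $m$, delete that packet and put a packet of size $m$ in front. This undoes a plain step. There are two cases.

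- If $f+e(\alpha)<m$, then $m$ such operations lead to the word consisting of $m$ packets of size $m$ followed by $y$. This word is common to all $\beta$ with $|\beta|=|\alpha|$. So (9) bounds the corresponding terms of $\mathcal E$.
- Otherwise the procedure stops after fewer than $m$ operations. Moving the last packet to the front then undoes one more plain step and gives a word with $h\ge2m$. That word splits with probability at least $c$. By (9) and the bound on non-plain steps, the words $y\alpha$ in this case have total $\mu_t$-mass at most $C\sum_{i=1}^m\delta_{t-i}$.

Every heavy window falls in the second case. Hence the terms of $\mathcal E(\mu_t)$ with $y'$ empty sum to at most $C\sum_{i=1}^m\delta_{t-i}$.

We now follow a window through the buffer. Put $\nu_t^\alpha(y,y')=\mu_t(y\alpha y')$. For nonempty $y$, let $K$ be the sub-Markov kernel describing how $(y,y')$ changes in one step, on the event that the step is regular or ends with the head still in $y$.

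The key point is that $K$ depends on $\alpha$ only through its volume. Also $K^L=0$, because every step shortens $y$. Write

$$\nu_t^\alpha=\nu_{t-1}^\alpha K+\omega_t^\alpha .$$

The measure $\omega_t^\alpha$ counts the windows that contain a newly admitted packet, and those left at the head by an exceptional step. After a plain step, it counts exactly the last window. By Lemma 1, it therefore differs from the last-window part of $\nu_t^\alpha$ by total mass at most $C(\delta_{t-1}+\eta)\le C\delta_{t-1}$.

The squared Hellinger distance $\sum(\sqrt a-\sqrt b)^2$ is at most $\sum|a-b|$. It is subadditive in the pair $(a,b)$, and it does not increase under a common sub-Markov kernel. Apply these facts to

$$\frac{\nu_t^\alpha}{w(\alpha)}=\sum_{i=0}^{L-1}\frac{\omega_{t-i}^\alpha}{w(\alpha)}\,K^i$$

and to the same sum for $\beta$. For heavy $\alpha$, use total masses instead. We obtain $\mathcal E(\mu_t)\le C\sum_{i=1}^{2L}\delta_{t-i}$, and (8) completes the proof. ∎

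### B. Completion of the proof

Assume (3). Put $a_r=\Psi_{3Lr}$ for $r\le R=\lfloor A\Lambda(\ell)/3\rfloor$. For $t$ in the last $L$ steps before $3L(r+1)$, Lemma 6 gives

$$\mathcal E(\mu_t)\le C(a_r-a_{r+1}).$$

By Lemma 3, the average of $\mathbb P(f_t>0)$ over these steps is at most $C/\ell$.

The event $e_t\ge\max\{m,N/2\}$ has average probability at least $1/4$. For $N\ge2m$, it follows from $s_t\ge N$. For $N<2m$, it follows from $s_t\ge N$ and $f_t=0$, and $\ell$ is then large. So (7) gives

$$a_r-a_{r+1}\ge c_1N/g(\ell). \tag{10}$$

Next, $a_{r+1}\le\Phi_t=F(\mu_t)+\mathbb Es_t\log(1/\xi)$. Apply (6) and average over the same steps. The free space contributes at most $(C/\ell)\log(1/\xi)\le C_\theta\kappa(\ell)$. Hence, for $1\le b\le\ell$,

$$a_{r+1}\le3N\log(\ell/b)+C_\theta\kappa(\ell)N+Cg(b)(a_r-a_{r+1}). \tag{11}$$

Finally, $\Phi_t\ge-\log\sum W\ge-CN$ by Lemma 2, and $L\xi^m=\theta N/g(\ell)$. Fix $\theta$ so small that $\xi\le1/2$ and $3C_0\theta\le c_1/2$. Then

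$$a_r\ge-CN-\frac{c_1Nr}{2g(\ell)}. \tag{12}$$

Put $B_r=a_r/N-C_\theta\kappa(\ell)$, which is non-increasing in $r$. The initial word has $s\le2N$ and $-\log w\le CN$. After enlarging $C_\theta$, we therefore have $B_0\le3\log\ell$.

Use (11) with $b=2^{-i}\ell$. As long as $B_{r+1}>3i+1$, it gives

$$B_r-B_{r+1}\ge c/g(2^{-i}\ell).$$

So $B_r$ descends from $3i+4$ to $3i+1$ within $Cg(2^{-i}\ell)$ rounds. Summing over $0\le i\le\log_2\ell$ shows that $B_{r_0}\le1$ for some $r_0\le Cg(\ell)$.

From that round on, (10) gives

$$a_R\le C_\theta\kappa(\ell)N+N-\frac{c_1N(R-r_0)}{g(\ell)} .$$

Together with (12), this forces $R\le C_\theta\,g(\ell)\kappa(\ell)=C_\theta\Lambda(\ell)$, which is false for large $A$. This proves Lemma 4, and with it Theorem 2. ∎
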